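Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# A Short Direct Proof of the Yu–Yuan Saddle Point Theorem

**Abstract.** Yu and Yuan proved that a separately semicontinuous function on a product of compact spaces has a saddle point under two conditions: finite intersections of its upper level sets in the first variable are connected, and it is quasiconvex and lower semicontinuous along dyadic paths in the second. We give a short, direct proof of this theorem in full, infinite values included. The proof rests on one inequality between the values of games in which the minimizing player has finitely many strategies.

**Key Words.** Saddle points, minimax theorems, two-person zero-sum games, connectedness, bisection.

## 1. Introduction

Given nonempty sets $X,Y$ and a function $f:X\times Y\to\mathbb R\cup\{-\infty,+\infty\}$, a pair $(x^*,y^*)$ is a saddle point of $f$ when

$$f(x,y^*)\le f(x^*,y^*)\le f(x^*,y),\qquad x\in X,\ y\in Y.$$

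If $f(x,y)$ is the gain of a player choosing $x$ against an opponent choosing $y$, these are the pairs from which neither player profits by departing alone.

The existence theorem of von Neumann (Ref. 1) was extended by Sion (Ref. 2) to semicontinuous quasiconcave-quasiconvex functions. Yu and Yuan (Ref. 3) obtained a version that needs no linear structure, stated below as Theorem 3.1. Their proof belongs to a line of connectedness arguments developed by Wu, Tuy, Joó, and König (Refs. 4–7). For Sion's theorem, short elementary proofs were given by Komiya, by Kindler, and by Frenk and Kassay (Refs. 8–10). Komiya's is the one followed in the recent paper of Kohsaka (Ref. 11).

In this note, we reprove Theorem 3.1 by following a single number, the payoff that the first player can guarantee against a finite set of strategies. We show that two of these strategies can be replaced by one without increasing that number, and the theorem follows at once.

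The ingredients are classical. Merging two strategies into one goes back to Kneser (Ref. 12) and is central to Ref. 8. The use of a connected set covered by two closed sets is standard in the connectedness method, and the dyadic bisection comes from Ref. 3. Our contribution is to express the connectedness step as the unconditional inequality (4) below and to let that inequality steer the bisection. Remark 3.2 lists the steps that this removes.

## 2. Preliminaries

For a nonempty finite set $F\subset Y$, put

$$f_F(x):=\min_{y\in F}f(x,y),\qquad v(F):=\sup_{x\in X}f_F(x),$$

and let

$$\bar v:=\inf_{y\in Y}\sup_{x\in X}f(x,y).$$

Let $T$ be the set of dyadic rationals in $[0,1]$. A dyadic interval is $[0,1]$ or an interval obtained from it by repeated halving.

Besides the basic properties of compactness and semicontinuity, we use only the definition of connectedness, in the following form: a connected set that is covered by two closed sets, and meets each of them, meets their intersection.

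## 3. Main Results

The following is Theorem 3.1 of Ref. 3. The Hausdorff assumption made there is not needed.

**Theorem 3.1.** Let $X$ and $Y$ be nonempty compact topological spaces, and let $f:X\times Y\to\mathbb R\cup\{-\infty,+\infty\}$ have these properties:

- **(A1)** $f(x,\cdot)$ is lower semicontinuous for every $x\in X$;
- **(A2)** $f(\cdot,y)$ is upper semicontinuous for every $y\in Y$;
- **(A3)** $\{x\in X:f_F(x)\ge c\}$ is connected or empty for every nonempty finite $F\subset Y$ and every $c\in\mathbb R$;
- **(A4)** for any $y_1,y_2\in Y$, there is a map $S:[0,1]\to Y$ with $S(0)=y_1$ and $S(1)=y_2$ such that, for every $x\in X$, every dyadic interval $[a,b]$, and every $\xi\in[0,1]$,

$$f\big(x,S(\tfrac{a+b}2)\big)\le\max\{f(x,S(a)),\,f(x,S(b))\},\tag{1}$$

$$f(x,S(\xi))\le\liminf_{\lambda\in T,\ \lambda\to\xi}f(x,S(\lambda)).\tag{2}$$

Then $f$ has a saddle point.

**Proof.** We show by induction on $|F|$ that

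$$v(F)\ge\bar v\qquad\text{for every nonempty finite }F\subset Y.\tag{3}$$

For $|F|=1$, this holds by the definition of $\bar v$. Otherwise, pick distinct $y_1,y_2\in F$, take $S$ from (A4), and put

$$G:=F\setminus\{y_1,y_2\},\qquad d(s,t):=v\big(G\cup\{S(s),S(t)\}\big).$$

Every dyadic interval $[a,b]$ with midpoint $m$ satisfies

$$\min\{d(a,m),\,d(m,b)\}\le d(a,b).\tag{4}$$

Indeed, let $c$ be any real number below the left side. Then $\{x:f_{G\cup\{S(m)\}}(x)\ge c\}$ meets both of the closed sets $\{x:f(x,S(a))\ge c\}$ and $\{x:f(x,S(b))\ge c\}$. It is covered by them, by (1), and is connected, by (A3). So it meets their intersection, which gives $c\le d(a,b)$.

Now halve $[0,1]$ repeatedly, each time keeping a half on which $d$ is least. The resulting intervals $[a_k,b_k]$ shrink to a point $\xi$, and (4) gives $d(a_k,b_k)\le d(0,1)=v(F)$. By (2), for every $x\in X$,

$$f_{G\cup\{S(\xi)\}}(x)\le\liminf_{k\to\infty}f_{G\cup\{S(a_k),S(b_k)\}}(x)\le v(F).$$

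Hence $v(F)\ge v(G\cup\{S(\xi)\})\ge\bar v$, the last step by the induction hypothesis. This proves (3).

Each $f_F$ is upper semicontinuous, so it attains its supremum on $X$. By (3), the closed sets $\{x:f(x,y)\ge\bar v\}$, $y\in Y$, therefore have the finite intersection property, and so they have a common point $x^*$. By (A1), the function $y\mapsto\sup_xf(x,y)$ is lower semicontinuous, so it attains its infimum $\bar v$ at some $y^*$. Thus

$$f(x,y^*)\le\bar v\le f(x^*,y),\qquad x\in X,\ y\in Y.$$

In particular, $f(x^*,y^*)=\bar v$, and $(x^*,y^*)$ is a saddle point. □

**Remark 3.1.** No arithmetic is performed on the values of $f$, so infinite values need no separate treatment. The proof of (3) uses no compactness of $X$ or $Y$. The topology of $Y$ enters only in the choice of $y^*$, which leads to the following form of Corollary 3.1 of Ref. 3.

**Corollary 3.1.** Let $X$ be a nonempty compact space, let $Y$ be a nonempty set, and let $f$ satisfy (A2)–(A4). Then

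$$\max_{x\in X}\inf_{y\in Y}f(x,y)=\inf_{y\in Y}\max_{x\in X}f(x,y).\tag{5}$$

**Proof.** The point $x^*$ found above satisfies $\inf_yf(x^*,y)\ge\bar v$, while $\inf_yf(x,y)\le\bar v$ for every $x$. □

When $Y$ is convex, we recover Theorem 3.2 of Ref. 3.

**Theorem 3.2.** Let $X$ be a nonempty compact space, and let $Y$ be a nonempty convex subset of a real topological vector space. If $f$ satisfies (A1)–(A3) and every $f(x,\cdot)$ is quasiconvex, then (5) holds. If $Y$ is also compact, then $f$ has a saddle point.

**Proof.** The map $S(\lambda):=(1-\lambda)y_1+\lambda y_2$ satisfies (1) by quasiconvexity and (2) by (A1). Apply Corollary 3.1 and Theorem 3.1. □

**Remark 3.2.** The closest earlier proofs are those of Refs. 3 and 8. Each fixes a level, assumes that certain level sets are disjoint, and derives a contradiction. That plan requires three steps which are absent here.

1. *Keeping level sets nonempty.* Both proofs must first show that the level sets along the path are nonempty. Inequality (4) holds without any such information, so our induction hypothesis is used only once, after the bisection has ended.
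2. *Sorting level sets into two sides.* Ref. 3 maintains two nested chains of level sets. Ref. 8 divides a segment into two classes and proves that each is closed. Here we only choose the smaller of two numbers.
3. *Working with two levels.* Both proofs need a second level to exploit semicontinuity along the path. Our bound $v(F)$ passes to the limit unchanged. The only auxiliary level is the number $c$ in the proof of (4).

In addition, Ref. 8 treats the convex case, and its induction needs a second lemma that passes to a smaller strategy space. Adapting it to (A4) would take one more argument, to extend (1) from midpoints to the whole path. We use (1) exactly as stated. We have not made a line-by-line comparison with Refs. 9–10, which also treat the convex case.

Finally, we obtain Sion's theorem (Ref. 2).

**Corollary 3.2.** Let $X$ and $Y$ be nonempty convex subsets of real topological vector spaces, with $X$ compact. If $f$ is upper semicontinuous and quasiconcave in $x$, and lower semicontinuous and quasiconvex in $y$, then (5) holds.

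**Proof.** The sets in (A3) are convex, hence connected or empty. Apply Theorem 3.2. □

## 4. Conclusions

The Yu–Yuan theorem follows from inequality (4), one passage to the limit, and an induction on the number of strategies, with compactness used only at the end. The argument is direct and invokes no earlier minimax, intersection, or fixed-point theorem. For a survey of other minimax theorems and their proofs, see Simons (Ref. 13).
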